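# A SHORT PROOF OF QUADRATIC TERMINATION FOR THE VARIABLE METRIC METHOD WITH LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

Lukšan proved that the $m$-step BFGS method with arbitrary positive scaling parameters, applied with perfect line searches to a strictly convex quadratic function, produces explicit multiples of the conjugate gradient directions. This note proves that theorem by a single induction which carries one orthogonality relation and assumes no property of the method of conjugate gradients. Finite termination and the generalized quasi-Newton conditions follow from the same argument.

## 1. INTRODUCTION

Consider the minimization of a smooth function $F(x)$ on $R_n$ by an iteration

$$x_{k+1}=x_k+\alpha_k s_k,\qquad k=0,1,2,\ldots \tag{1.1}$$

with direction $s_k$ and steplength $\alpha_k$. Let $g_k$ be the gradient of $F$ at $x_k$, and put

$$d_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=y_k^Td_k .$$

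The line search is called perfect if $s_k^Tg_{k+1}=0$. The iteration stops at the first point where the gradient vanishes.

The classical choice that needs little storage is the method of conjugate gradients of Hestenes and Stiefel [5],

$$s_0=-g_0,\qquad s_k=-g_k+\frac{y_{k-1}^Tg_k}{y_{k-1}^Td_{k-1}}\,d_{k-1}. \tag{1.2}$$

Shanno [11] interpreted (1.2), under perfect line searches, as the result of one BFGS update of the unit matrix. Nazareth [8] showed that on a strictly convex quadratic function the full BFGS method with perfect line searches gives the same directions. Nocedal [9] introduced and analysed the method which keeps the last $m$ updates. Lukšan [7] added the parameter $\gamma$ of Oren and Luenberger [10] and the parameter $\varrho$ of Biggs [1], and determined the resulting directions in the quadratic case. Conditions under which more general quasi-Newton methods behave like (1.2) were later given by Kolda, O'Leary and Nazareth [6] and by Forsgren and Odland [4].

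The closest earlier proof, and the simplest known to us, is that of Bourhis, Cordelier, Dussault, Mouhtal and Orban [2, Theorem 4.1] for $\gamma=\varrho=1$. Like the proof in [7], it identifies the iterates with those of (1.2) and then invokes the orthogonality theorem of [5], which needs an induction of its own.

We remove both the identification and that theorem. For a quadratic function with minimizer $\tilde x$, the number $d_i^Tg_k$ equals $y_i^T(x_k-\tilde x)$. Its vanishing for $i<k$, read in the first form, determines the new direction. Read in the second form, it passes to the next iterate by linearity. Section 2 proves both theorems of [7] in this way, Section 3 treats variants of the method, and Section 4 compares the proof with its predecessors.

## 2. PROPERTIES OF THE $m$-STEP BFGS METHOD

Let $m\ge1$ and $\bar k=\min(k,m)$. The $m$-step BFGS method is the iteration (1.1) with

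$$s_k=-H_{k,0}\,g_k, \tag{2.1}$$

where $H_{k,\bar k}=I$ and, for $j=\bar k,\ldots,1$,

$$H_{k,j-1}=\gamma_{k-j}\,P_{k-j}H_{k,j}P_{k-j}^T+\frac{\varrho_{k-j}}{\sigma_{k-j}}\,d_{k-j}d_{k-j}^T,
\qquad P_i=I-\frac{d_iy_i^T}{\sigma_i}. \tag{2.2}$$

The parameters $\gamma_{k-j}>0$ and $\varrho_{k-j}>0$ are arbitrary. Note that $s_0=-g_0$. Formula (2.2) is the usual product form [9] of the update in [7]: with $u=Hy$ and $\tau=y^THy$, both $PHP^T$ and the expression

$$H-\frac1\tau uu^T+\frac1\tau\Big(\frac\tau\sigma d-u\Big)\Big(\frac\tau\sigma d-u\Big)^T$$

used there expand to $H-(du^T+ud^T)/\sigma+\tau dd^T/\sigma^2$.

The definition of $P_i$ gives

$$y_i^TP_i=0,\qquad P_iv=v\ \text{ if }\ y_i^Tv=0,\qquad P_i^Tv=v\ \text{ if }\ d_i^Tv=0, \tag{2.3}$$

and therefore

$$H_{k,j-1}v=\gamma_{k-j}P_{k-j}H_{k,j}v\quad\text{ if }\ d_{k-j}^Tv=0. \tag{2.4}$$

We apply the method, with perfect line searches, to

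$$F(x)=\tfrac12(x-\tilde x)^TG(x-\tilde x), \tag{2.5}$$

where $G$ is symmetric positive definite. It is well defined for the usual reason. An update with $\sigma>0$ preserves positive definiteness, since $d^Tv$ and $P^Tv$ cannot both vanish for $v\ne0$. Thus $g_k\neq0$ gives $s_k^Tg_k<0$, so that $\alpha_k>0$ and $\sigma_k=d_k^TGd_k>0$.

**Theorem 2.1** (Lukšan [7]). *Let the $m$-step BFGS method with perfect line searches be applied to (2.5). For every $k\ge1$ for which $x_k$ is generated,*

$$s_k=-\Big(\prod_{j=1}^{\bar k}\gamma_{k-j}\Big)\Big(g_k-\frac{y_{k-1}^Tg_k}{y_{k-1}^Td_{k-1}}\,d_{k-1}\Big). \tag{2.6}$$

**Proof.** Move the origin to $\tilde x$. Then $g_k=Gx_k$ and $y_i=Gd_i$, so $d_i^Tg_k=y_i^Tx_k$. Together with (2.6) we prove

$$d_i^Tg_k=y_i^Tx_k=0,\qquad 0\le i<k. \tag{2.7}$$

The case $i=k-1$ is the perfect line search, so (2.7) holds for $k=1$. Assume (2.7) up to the index $k$, and (2.6) below $k$.

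By $s_0=-g_0$ and (2.6), each of $g_0,\ldots,g_{k-1}$ is a linear combination of $d_0,\ldots,d_{k-1}$. By (2.7), $g_k$ is therefore orthogonal to these gradients, and hence to their differences $y_0,\ldots,y_{k-2}$. Applying (2.4) with $v=g_k$, and then (2.3), we obtain

$$H_{k,0}\,g_k=\Big(\prod_{j=1}^{\bar k}\gamma_{k-j}\Big)P_{k-1}\cdots P_{k-\bar k}\,g_k=\Big(\prod_{j=1}^{\bar k}\gamma_{k-j}\Big)P_{k-1}g_k,$$

which is (2.6).

The next point $x_{k+1}=x_k+\alpha_ks_k$, if there is one, is thus a linear combination of $x_{k-1}$, $x_k$ and $g_k$, and like them it is orthogonal to $y_0,\ldots,y_{k-2}$. It is orthogonal to $y_{k-1}$ because $y_{k-1}^Tx_k=0$ and $y_{k-1}^TP_{k-1}=0$, and to $y_k$ by the perfect line search. This is (2.7) for $k+1$. □

By (2.6) the directions are positive multiples of those in (1.2), so the two methods generate the same points. The proof has also shown that the gradients are mutually orthogonal. At most $n$ of them can be nonzero, so $\tilde x$ is reached in at most $n$ iterations.

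**Theorem 2.2** (Lukšan [7]). *Under the assumptions of Theorem 2.1, and for the same $k$,*

$$H_{k,0}\,y_{k-j}=\Big(\prod_{i=1}^{j}\gamma_{k-i}\Big)\frac{\varrho_{k-j}}{\gamma_{k-j}}\,d_{k-j},\qquad 1\le j\le\bar k. \tag{2.8}$$

**Proof.** Put $l=k-j$. Since $P_l^Ty_l=0$, formula (2.2) gives $H_{k,j-1}y_l=\varrho_ld_l$. For $l<i<k$, the symmetry of $G$ and (2.7) give

$$y_i^Td_l=d_i^Ty_l=(x_{i+1}-x_i)^Ty_l=0.$$

By (2.4) with $v=y_l$, and then (2.3),

$$H_{k,0}\,y_l=\gamma_{k-1}\cdots\gamma_{l+1}\,P_{k-1}\cdots P_{l+1}\,\varrho_ld_l=\gamma_{k-1}\cdots\gamma_{l+1}\,\varrho_ld_l,$$

where the products are empty for $j=1$. This is (2.8). □

## 3. VARIANTS OF THE METHOD

The same proofs cover the following variants, which occur in [7] and [2].

*Recomputed parameters.* Algorithm 3.1 of [7] can scale just the oldest stored update, so the parameter attached to a pair $d_i,y_i$ may change with $k$. The proofs never compare the parameters of two different iterations. Hence (2.6) and (2.8) hold with the values used in iteration $k$.

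*Preconditioning.* Let $H_{k,\bar k}=M$ for all $k$, with $M$ symmetric positive definite. Then (2.6) holds with $Mg_k$ in place of $g_k$, and (2.8) is unchanged. In the induction, the vectors $Mg_i$ with $i<k$ are now combinations of $d_0,\ldots,d_{k-1}$, so $g_i^TMg_k=0$. Thus $Mg_k$ is orthogonal to $y_0,\ldots,y_{k-2}$, and $x_{k+1}$ is a combination of $x_{k-1}$, $x_k$ and $Mg_k$.

*Indefinite Hessian matrix.* Positive definiteness of $G$ served only to ensure that the line searches can be performed and that $\sigma_i\neq0$, which implies $\alpha_i\ne0$. If this is assumed instead, then (2.6) and (2.8) hold for the method (2.1)–(2.2) with any symmetric $G$ in (2.5).

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 lists what each proof of the direction formula requires.

**Table 1.**

| | Lukšan [7] | Bourhis et al. [2] | Section 2 |
|---|---|---|---|
| Parameters $\gamma,\varrho$ | any positive | equal to 1 | any positive |
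| Identification with the iterates of (1.2) | needed | needed | a consequence |
| Relations taken from the theory of (1.2), for $i<k$ | $d_i^Tg_k=0$, $g_i^Tg_k=0$, $d_i^Ty_k=0$ | $d_i^Tg_k=0$, $g_i^TMg_k=0$ | none |
| Inductions over the iterations, including the one behind the quoted relations | two | two | one |
| Treatment of the stored updates | inner induction on a sum formula | product form | product form |

The more general theorem of [6] establishes three properties together: orthogonality of the gradient to earlier steps, conjugacy of the steps, and equality of two spans. The induction in Section 2 carries only (2.7) besides the formula being proved. It uses no expression for the steplength and no conversion between different forms of the conjugate gradient coefficient.

The ingredients themselves are not new. The evaluation of $H_{k,0}g_k$ through the product form of [9] is the calculation (4.3)–(4.5) of [2] with scaling factors added. The observation that old updates do not affect a new gradient goes back at least to [8]. Relation (2.7) is a classical property of conjugate gradients [5], and orthogonality of the gradients is commonly deduced from it as above. Expressing $x_{k+1}$ through $x_{k-1}$, $x_k$ and $g_k$ is the idea of the three-term form of that method [3].

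The contribution of this note is to close the induction on the iterates by means of the second form of (2.7). The last three sentences of the proof of Theorem 2.1 then replace both the comparison with a second method and the orthogonality theorem for that method.

## 5. CONCLUSION

For a strictly convex quadratic function and perfect line searches, the direction formula, finite termination and the generalized quasi-Newton conditions of the $m$-step BFGS method follow from the product form (2.2) and the single relation (2.7). The argument holds for every $m\ge1$ and all positive parameters. Since it does not rely on the theory of conjugate gradients, its case $m=1$, $\gamma=1$ also proves the finite termination of (1.2).
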